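\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath,enumerate,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}

\title[Edge sum rules for $\beta$-Jacobi ensembles]{\bf Edge sum rules and large deviation for $\beta$-Jacobi ensembles at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the two operators that describe the edges of $\beta$-Jacobi ensembles, the Dirichlet Airy operator and a Bessel operator, with a real perturbation $V\in L^2(0,\infty)$. We prove that $\frac14\int V^2$ equals a renormalized logarithmic energy of the eigenvalues plus an entropy of the spectral weights. Finiteness of this expression, with one normalization in the Airy case, characterizes the spectral measures of these operators. When $\beta\to\infty$ with $n$, at any rate, the same expression is the large deviation rate function, at speed $\beta/2$, of the atoms and weights of the $\beta$-Jacobi spectral measure. This is shown at the upper soft edge when $n\le p_1=O(p_2)$ and $\limsup n/p_2<1$, and at the lower hard edge when $p_1-n>-1$ is fixed and $p_2\ge n$.
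\end{abstract}
\maketitle

{\bf AMS Classification Subjects 2020:} 60F10, 15B52, 34A55

\section{Introduction}
For $\beta=2\beta'>0$ and $p_1,p_2>n-1$, the $\beta$-Jacobi ensemble is the law on $[0,1]^n$ with density proportional to
\begin{equation}\label{density}
\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^nx_i^{\beta'(p_1-n+1)-1}(1-x_i)^{\beta'(p_2-n+1)-1}.
\end{equation}
It is the eigenvalue law of a tridiagonal matrix $\mathcal J_n$ built from independent beta variables \cite{KN,ES}. The spectral measure $\mu_n=\sum_k\pi_k\delta_{x_k}$ of $\mathcal J_n$ can therefore be studied through its recursion coefficients, or through its atoms and weights.

Gamboa and Rouault \cite{GR} and Nagel \cite{Nagel} used the first description to obtain large deviations for $\mu_n$ at speed $\beta'n$. Ma, Mao and Wang \cite{MMW} found one scaling that covers the Wachter, Marchenko--Pastur and semicircle limits, and they allowed $\beta$ to vary with $n$. Their rate function is a series in the recursion coefficients, written with
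$$g(x)=x-1-\log x\quad(x>0),\qquad g(x)=+\infty\quad(x\le0).$$
Gamboa, Nagel and Rouault \cite{GNR} showed that computing such a rate function in both descriptions gives a \emph{sum rule}. The model case is the identity by which Killip and Simon \cite{KS1} characterized the spectral measures of Hilbert--Schmidt perturbations of the free Jacobi matrix.

These results are macroscopic: the reference measure has a density. On the scale of individual eigenvalues, the edges of \eqref{density} are described by the Airy and Bessel operators perturbed by a white noise of size $2/\sqrt\beta$ \cite{RRV,RR,HM}. Our main object is to find the sum rules on this scale. We replace the noise by a real function $V\in L^2=L^2(0,\infty)$.

\smallskip
{\bf Soft edge.} Consider on $L^2(0,\infty)$ the operator
$$\mathcal A_V=-\frac{d^2}{dx^2}+x+V(x),\qquad\psi(0)=0.$$
It has simple eigenvalues $\lambda_1<\lambda_2<\cdots$ with normalized eigenfunctions $\psi_k$. Put $w_k=\psi_k'(0)^2$. The eigenvalues for $V=0$ are the zeros $\omega_k$ of $\mathrm{Ai}(-\,\cdot\,)$.

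\smallskip
{\bf Hard edge.} Fix $\alpha>0$ and put $P(x)=\exp(\alpha x+\int_0^xV)$. Consider on $L^2(e^{-x}P\,dx)$ the operator
$$\mathcal B_V=-e^x\Big(\frac{d^2}{dx^2}+(\alpha+V(x))\frac d{dx}\Big),\qquad\psi'(0)=\psi(\infty)=0,$$
whose inverse is given in \eqref{green}. (The substitution $f=P\psi'$ gives the form of the Bessel operator used in \cite{RR}.) It has simple eigenvalues $0<\lambda_1<\lambda_2<\cdots$ with normalized eigenfunctions $\psi_k$. Put $w_k=\psi_k(0)^2$. The eigenvalues for $V=0$ are $\omega_k=j_{\alpha-1,k}^2/4$, where $j_{\alpha-1,k}$ are the positive zeros of the Bessel function $J_{\alpha-1}$.

\smallskip
In both cases the spectral measure is $\sum_kw_k\delta_{\lambda_k}$, and we call $(\lambda(V),w(V))$ the \emph{data} of $V$. For arbitrary real sequences $\lambda,w$ define
\begin{equation}\label{energy}
\begin{aligned}
\cE(\lambda)&=\sum_{j\ne k}g\Big(\frac{\lambda_j-\lambda_k}{\omega_j-\omega_k}\Big)+\alpha\sum_kg\Big(\frac{\lambda_k}{\omega_k}\Big),\\
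I(\lambda,w)&=\cE(\lambda)+\sum_kg(w_k).
\end{aligned}
\end{equation}
At the soft edge the term containing $\alpha$ is omitted. There $\cE$ is translation invariant, and we redefine $I(\lambda,w)=+\infty$ unless $\lambda_k-\omega_k\to0$.

\begin{thm}\label{main}
At the soft edge, and at the hard edge for every $\alpha>0$, the map $V\mapsto(\lambda(V),w(V))$ is a bijection from the real space $L^2(0,\infty)$ onto $\{I<\infty\}$, and
\begin{equation}\label{sumrule}
\frac14\int_0^\infty V(x)^2\,dx=I(\lambda(V),w(V)).
\end{equation}
\end{thm}

For the Airy operator, \eqref{sumrule} reads
$$\frac14\int_0^\infty V^2=\sum_{j\ne k}g\Big(\frac{\lambda_j-\lambda_k}{\omega_j-\omega_k}\Big)+\sum_kg\big(\psi_k'(0)^2\big).$$

\begin{rmk}[\bf The inverse spectral problem]
Let $\one=(1,1,\dots)$. A sequence $\lambda$ is the spectrum of some $V\in L^2$ if and only if $I(\lambda,\one)<\infty$. The perturbations with this spectrum are parametrized by $(\log w_k)\in\ell^2$. They all satisfy $\cE(\lambda)\le\frac14\|V\|_2^2$, and equality holds for exactly one of them.

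Characterizations of spectral data are known on a finite interval \cite{PT} and for more regular perturbations of the harmonic oscillator \cite{CK}. For $\mathcal A_V$, Toloza and Uribe \cite{TU1,TU2} obtained asymptotics of the data for $V$ in weighted Sobolev spaces; we know of no earlier characterization. For $-d^2/dx^2+V$ with $V\in L^2$, the spectral measures were characterized in \cite{KS2}, by means of a whole-line sum rule involving the boundary values of the Weyl function.
\end{rmk}

Our second object is to show that $I$ is a rate function for the ensemble itself. Let $\beta\to\infty$ with $n$, at any rate. Theorem \ref{ldp} gives a large deviation principle, with speed $\beta'$ and rate function $I$, for the rescaled atoms and weights of $\mu_n$. It holds at the upper edge if $n\le p_1=O(p_2)$ and $\limsup n/p_2<1$, which includes all the ratios treated in \cite{MMW}. It holds at the lower edge if $p_1=n+\alpha-1$ and $p_2\ge n$.

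\begin{rmk}[\bf Tracy--Widom laws at large $\beta$]
The Gaussian fluctuations of the soft edge as $\beta\to\infty$ were studied in \cite{EPS,GK}. Comtet, Le Doussal and Smith \cite{CLS} derived its large deviations by a saddle-point approximation, which leads to minimizing $\int V^2$ with one or two eigenvalues prescribed. By Theorem \ref{main}, this is a strictly convex problem in the variables $(\lambda,w)$. Hence its value is convex in the prescribed eigenvalues, and the optimal $V$ is unique and has $w_k=1$ for every $k$. For the constrained level the last identity is \cite[(42)]{CLS}.
\end{rmk}

In Section 2 we prove Theorem \ref{main}. The proof is deterministic. As in \cite{GNR}, we take the limit of one functional in two systems of coordinates, and as in \cite{KS1}, the identity comes from two semicontinuity inequalities. The main new point is Lemma \ref{cut}, which shows that a sequence of finite energy can be cut off at no cost. Section 3 contains the large deviation principle. Throughout, $c$ and $C$ are positive constants independent of $n$, and sequences converge coordinatewise.

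\section{Proof of Theorem \ref{main}}
\subsection{Spectral measure}
Let $J$ be an $n\times n$ Jacobi matrix, with diagonal entries $a_k\in\R$ and off-diagonal entries $b_k>0$. Its spectral measure is $\sum\pi_k\delta_{x_k}$, where $\pi_k$ is the squared first coordinate of a unit eigenvector for the eigenvalue $x_k$. This is a bijection onto the probability measures with $n$ atoms, and
\begin{equation}\label{hankel}
\prod_{k=1}^{n-1}b_k^{2(n-k)}=\prod_k\pi_k\prod_{j\ne k}|x_j-x_k|,
\end{equation}
both sides being the $n\times n$ Hankel determinant of the moments (see \cite{DE}). The matrix is positive definite if and only if
\begin{equation}\label{zk}
a_k=z_{2k-2}+z_{2k-1},\qquad b_k^2=z_{2k-1}z_{2k}
\end{equation}
with $z_0=0$ and $z_1,\dots,z_{2n-1}>0$.

At the soft edge we order the $x_k$ decreasingly and put
$$\lambda_k^{(n)}=n^{1/6}(2\sqrt n-x_k),\qquad S_n(J)=\frac12\sum_{k=1}^na_k^2+\sum_{k=1}^{n-1}(n-k)\,g\Big(\frac{b_k^2}{n-k}\Big).$$
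At the hard edge we take $J$ positive definite, order the $x_k$ increasingly, and put $\lambda_k^{(n)}=nx_k$ and
$$S_n(J)=\sum_{k=1}^n(n-k+\alpha)\,g\Big(\frac{z_{2k-1}}{n-k+\alpha}\Big)+\sum_{k=1}^{n-1}(n-k)\,g\Big(\frac{z_{2k}}{n-k}\Big).$$
In both cases let $w_k^{(n)}=n\pi_k$, and call $(\lambda^{(n)},w^{(n)})$ the data of $J$. Let $y_k$ be the zeros of the Hermite polynomial $He_n$ at the soft edge, and of the Laguerre polynomial $L_n^{(\alpha-1)}$ at the hard edge. Ordering and rescaling them like the $x_k$ gives numbers $\omega_k^{(n)}$.

\begin{lem}\label{finite}
We have
$$S_n(J)=\sum_kg(w_k^{(n)})+\sum_{j\ne k}g\Big(\frac{\lambda_j^{(n)}-\lambda_k^{(n)}}{\omega_j^{(n)}-\omega_k^{(n)}}\Big)+R_n,$$
where $R_n=\frac12n^{-1/3}\sum_k(\lambda_k^{(n)}-\omega_k^{(n)})^2$ at the soft edge and $R_n=\alpha\sum_kg(\lambda_k^{(n)}/\omega_k^{(n)})$ at the hard edge.
\end{lem}

\begin{proof}
The differential equations of the polynomials give the Stieltjes relations: $\sum_{j\ne k}2/(y_k-y_j)$ equals $y_k$ at the soft edge and $1-\alpha/y_k$ at the hard edge. Moreover,
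$$\sum_{j\ne k}\frac{x_j-x_k}{y_j-y_k}=\sum_kx_k\sum_{j:\,j\ne k}\frac2{y_k-y_j}.$$
Let $H$ be the common value in \eqref{hankel}. Up to constants independent of $J$, both sides of the claimed identity are therefore $\frac12\operatorname{tr}J^2-\log H$ at the soft edge, and $\operatorname{tr}J-\alpha\log\det J-\log H$ at the hard edge. Each side has minimum $0$ over $J$, so the constants agree.
\end{proof}

\subsection{Edge limits of spectral measures}
For a continuous $W$ on $[0,\infty)$ with $W(0)=0$, set
$$\|W\|_\circ=\sup_{x<y}\frac{|W(y)-W(x)|}{(1+y)^{1/4}(1+y-x)^{1/2}}.$$
For $V\in L^2$ we write $W_n\rightsquigarrow V$ if $W_n\to\int_0^\cdot V$ locally uniformly and $\sup_n\|W_n\|_\circ<\infty$. This holds for $W_n=\int_0^\cdot V_n$ whenever $V_n\to V$ weakly in $L^2$.

The next two lemmas adapt the arguments of \cite[Section 5]{RRV} and \cite{RR}, keeping track of the weights. They also hold along subsequences. The dependence of coefficients on $n$ is suppressed.

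\begin{lem}\label{soft}
Let $h\to0$, $nh\to\infty$ and $\ell=\lfloor n/2\rfloor$. On $\R^n$, with $u_0=0$, consider the forms
$$Q_n(u)=\frac1h\sum_{k=0}^{n-1}\rho_k(u_{k+1}-u_k)^2+h\sum_{k=1}^nq_ku_k^2,\qquad M_n(u)=h\tau u_1^2+h\sum_{k=2}^nu_k^2,$$
where $c\le\tau\le1$, $\rho_k\ge0$ and
$$q_k=\bar q_k+h^{-1}\big(W_n(kh)-W_n(kh-h)\big)1_{\{k\le\ell\}},\qquad W_n\rightsquigarrow V.$$
Assume that $\rho_k\ge c$ for $0\le k\le\ell$, and that $\bar q_k\ge ckh-C$ for all $k$. Assume also that $\rho_k\to1$ and $\bar q_k-kh\to0$ uniformly for $1\le k\le L/h$, for every $L$. Then the $m$-th smallest eigenvalue of $Q_n$ relative to $M_n$ tends to the eigenvalue $\lambda_m(V)$ of $\mathcal A_V$. Its eigenvector, normalized by $M_n(u)=1$, satisfies $(\rho_0u_1/h)^2\to w_m(V)$.
\end{lem}

\begin{proof}
Put $\|u\|^2=h\sum u_k^2$ and
$$\|u\|_*^2=h^{-1}\sum_{k<\ell}(u_{k+1}-u_k)^2+h\sum_{k\le n}(1+kh)u_k^2.$$
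Divide $\{1,\dots,\ell\}$ into blocks of between $1/h$ and $3/h$ consecutive indices, and sum by parts on each block. The part of $Q_n(u)$ that contains $W_n$ is then bounded in absolute value by
\begin{align*}
C\sum_{k\le\ell}(1+kh)^{1/4}\big(hu_k^2+|u_k^2-u_{k-1}^2|\big)&\le C\|u\|_*\Big(h\sum_k(1+kh)^{1/2}u_k^2\Big)^{1/2}\\
&\le C\|u\|_*^{3/2}\|u\|^{1/2}.
\end{align*}
Hence
\begin{equation}\label{coercive}
Q_n(u)\ge c\|u\|_*^2-C\|u\|^2.
\end{equation}

On samples $(\varphi(kh))_k$ of functions $\varphi\in C_c^\infty(0,\infty)$, the forms $Q_n$ and $M_n$ converge to the form of $\mathcal A_V$ and to $\int\varphi^2$. These functions are a form core. By the min--max principle, the $m$-th eigenvalue has upper limit at most $\lambda_m(V)$.

By \eqref{coercive}, the first $m$ eigenvalues are bounded and their eigenvectors are bounded in $\|\cdot\|_*$. Pass to a subsequence on which these eigenvalues converge, and the linear interpolations of the eigenvectors converge locally uniformly and weakly in $H^1_{\rm loc}[0,\infty)$. Each limit $\psi$ has $\psi(0)=0$ and $\int(\psi'^2+(1+x)\psi^2)<\infty$, so it lies in the form domain. The limits are orthonormal, since $h\sum_{kh>L}u_k^2\le C/L$.

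Test the eigenvalue equation against the samples of $\varphi\in C_c^\infty[0,\infty)$, summing by parts in the term with $W_n$. If the eigenvalue tends to $\lambda$, we obtain
\begin{equation}\label{test}
\frac{\rho_0u_1}h\,\varphi(h)+\int\big(\psi'\varphi'+(x+V-\lambda)\psi\varphi\big)\longrightarrow0.
\end{equation}
Taking $\varphi$ to vanish near $0$ shows that $\psi$ is an eigenfunction of $\mathcal A_V$. Since we have $m$ orthonormal eigenfunctions, the limit of the $m$-th eigenvalue is at least $\lambda_m(V)$, and so equals it. Taking $\varphi(0)=1$ in \eqref{test} and integrating by parts gives $\rho_0u_1/h\to\psi'(0)$.
\end{proof}

At the hard edge,
\begin{equation}\label{green}
\mathcal B_V^{-1}f(x)=\int_x^\infty\frac1{P(y)}\int_0^yf(t)e^{-t}P(t)\,dt\,dy.
\end{equation}
The unitary map $f\mapsto(e^{-x}P)^{1/2}f$ turns this into $T_VT_V^*$ on $L^2(0,\infty)$, where
$$T_V(x,y)=\exp\Big\{-\frac x2-\frac12\int_x^y(\alpha+V)\Big\}1_{\{x\le y\}}.$$
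This kernel is square integrable because $|\int_x^yV|\le\|V\|_2\sqrt{y-x}$, and $T_V^*$ is injective.

We shall use grids $0=t_0<\dots<t_n$ whose steps $\Delta_k=t_k-t_{k-1}$ satisfy $1\le(n-k+1)\Delta_k\le2$. Write $I_k=[t_{k-1},t_k)$. Since $t_k\ge\log\frac{n+1}{n-k+1}$, we have
\begin{equation}\label{grid}
t_{n-1}\to\infty,\qquad\max_k\Delta_k^{1/2}/(1+t_k)\to0.
\end{equation}

\begin{lem}\label{hard}
Let $J_n$ be positive definite Jacobi matrices, and let $\Lambda_n>0$. Suppose that, for such a grid and all $1\le j\le k\le n$,
\begin{multline}\label{kernel}
\frac1{\Lambda_n\Delta_j\Delta_kz_{2k-1}}\prod_{i=j}^{k-1}\frac{z_{2i}}{z_{2i-1}}\\
=\exp\big\{-t_{j-1}-\alpha(t_{k-1}-t_{j-1})-W_n(t_{k-1})+W_n(t_{j-1})+\varepsilon_{jk}\big\},
\end{multline}
where $W_n\rightsquigarrow V$ and $\max_{j\le k}|\varepsilon_{jk}|/(1+t_k)\to0$. Then $\Lambda_nx_m\to\lambda_m(V)$ and $\pi_m/\Delta_1\to w_m(V)$ for every $m$. The first conclusion persists if a bounded term is added to the $\varepsilon_{1k}$.
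\end{lem}

\begin{proof}
By \eqref{zk}, $J_n=ZZ^T$ with $Z$ bidiagonal, $Z_{kk}=\sqrt{z_{2k-1}}$ and $Z_{k+1,k}=\sqrt{z_{2k}}$. Let $T_n(x,y)$ be the square root of \eqref{kernel} on $I_j\times I_k$ for $j\le k$, and zero elsewhere. In the orthonormal system $(-1)^k\Delta_k^{-1/2}1_{I_k}$, the matrix of $T_n$ is $\Lambda_n^{-1/2}(Z^T)^{-1}$. Thus the nonzero eigenvalues of $T_nT_n^*$ are $(\Lambda_nx_m)^{-1}$, and the corresponding unit eigenfunction $\varphi_n$ has $\varphi_n(0)^2=\pi_m/\Delta_1$.

Since $|W_n(t)|\le C(1+t)^{3/4}$, for large $n$ we have $T_n(x,y)\le Ce^{-c(x+y)}$. Also $T_n\to T_V$ almost everywhere. Neither fact is affected by a bounded term in $\varepsilon_{1k}$. So $T_n\to T_V$ in Hilbert--Schmidt norm. The eigenvalues converge and, the limits being simple, so do the eigenfunctions up to sign. Without the extra term we also have $T_n(0,\cdot)\to T_V(0,\cdot)$ in $L^2$. The weights then converge because $\varphi_n(0)=\Lambda_nx_m\langle T_n(0,\cdot),T_n^*\varphi_n\rangle$.
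\end{proof}

We can now pass to the limit on the coefficient side of Lemma \ref{finite}.

\begin{lem}\label{coeff}
The following statements hold at both edges.
\begin{enumerate}[(1)]
\item If $\limsup S_n(J_n)\le r<\infty$ along a sequence $n\to\infty$, then along a subsequence the data of $J_n$ converge to those of some $V$ with $\frac14\|V\|_2^2\le r$.
\item For every $V\in L^2$ there are $J_n$ whose data converge to those of $V$, with $\limsup S_n(J_n)\le\frac14\|V\|_2^2$.
\end{enumerate}
In particular, $\omega_k^{(n)}\to\omega_k$.
\end{lem}

\begin{proof}
\emph{Soft edge.} Put $h=n^{-1/3}$, $e_k=b_k-\sqrt{n-k}$ and $e_0=e_n=0$. The form $h\langle u,n^{1/6}(2\sqrt n-J_n)u\rangle$ is of the type $Q_n$, with $\tau=\rho_0=1$, $\rho_k=b_k/\sqrt n$ and
\begin{gather*}
q_k=h^{-2}\Big(2-\sqrt{1-\tfrac kn}-\sqrt{1-\tfrac{k-1}n}\Big)+v_k,\\
v_k=-h^{-1/2}(a_k+e_k+e_{k-1}).
\end{gather*}
The first term of $q_k$ is at least $(k-\frac12)h$, and it is $kh+o(1)$ for bounded $kh$.

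As $g(t^2)\ge(t-1)^2$, a bound on $S_n$ bounds $\sum(a_k^2+e_k^2)$. For $k>\ell$ the terms $v_k=O(h^{-1/2})$ can therefore be absorbed in $\bar q_k$. Uniformly for $k\le\ell$, we have $(n-k)g(b_k^2/(n-k))=(2+o(1))e_k^2$. Let $V_n$ equal $v_k$ on $[kh-h,kh)$ for $k\le\ell$, and zero afterwards. The inequality $(a+e+e')^2\le4(\frac12a^2+e^2+e'^2)$ gives
$$\tfrac14\|V_n\|_2^2\le\sum_{k\le\ell}\big(\tfrac12a_k^2+2e_k^2\big)\le(1+o(1))S_n(J_n).$$
Take a weak limit point $V$ and apply Lemma \ref{soft}, noting that $(u_1/h)^2=n\pi_m$. This proves (1).

For (2), take $a_k=2e_k=-\frac12h^{-1/2}\int_{kh-h}^{kh}V$ for $k\le\ell$, and $a_k=e_k=0$ otherwise. Then $V_n\to V$ in $L^2$ and $S_n(J_n)\le(\frac14+o(1))\|V\|_2^2$.

\emph{Hard edge.} Take $\Lambda_n=n$ and $\Delta_k=1/(n-k+1)$, and write
$$z_{2k-1}=(n-k+\alpha)e^{\xi_k},\qquad z_{2k}=(n-k)e^{\eta_k}.$$
Let $V_n=(\xi_k-\eta_k)/\Delta_k$ on $I_k$ for $k<n$, and zero afterwards. We have
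$$\log\frac{n-j+1}n=-t_{j-1}+O(\Delta_j),\qquad\log\Big(1+\frac\alpha{n-i}\Big)=\alpha\Delta_i+O(\Delta_i^2),$$
and $\sum_{i<k}\Delta_i^2=O(\Delta_k)$. Hence \eqref{kernel} holds with $W_n=\int_0^\cdot V_n$ and $\varepsilon_{jk}=-\xi_k+O(\Delta_k)$.

If $S_n$ is bounded, then the $\xi_k,\eta_k$ are bounded, and so $\sum(\xi_k^2+\eta_k^2)/\Delta_k\le C$. Thus $V_n$ is bounded in $L^2$, and the condition on $\varepsilon_{jk}$ follows from \eqref{grid}. As $g(e^t)\sim t^2/2$ for $t\to0$, for every $L$ we get
$$\frac14\int_0^LV_n^2\le\sum_{t_{k-1}\le L}\frac{\xi_k^2+\eta_k^2}{2\Delta_k}\le(1+o(1))S_n(J_n).$$
Now (1) follows from Lemma \ref{hard}. For (2), take $\xi_k=-\eta_k=\frac12\int_{I_k}V$ for $k\le n-\sqrt n$, and $\xi_k=\eta_k=0$ otherwise. Again $V_n\to V$ in $L^2$ and $S_n(J_n)\le(\frac14+o(1))\|V\|_2^2$.

Finally, the matrix with $S_n=0$ has data $(\omega^{(n)},\one)$ by Lemma \ref{finite}. The last assertion is (1) with $r=0$.
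\end{proof}

\subsection{Sequences of finite energy}
On the spectral side we must rule out a contribution from infinity that the series \eqref{energy} does not see.

\begin{lem}\label{cut}
Let $\cE(\lambda)<\infty$. At the soft edge, $\lambda_k-\omega_k$ has a finite limit $d_\infty$; at the hard edge put $d_\infty=0$. There are sequences $\lambda^m$, each differing from $\omega$ in finitely many coordinates, such that $\lambda^m\to\lambda-d_\infty\one$ and $\limsup_m\cE(\lambda^m)\le\cE(\lambda)$.
\end{lem}

\begin{proof}
Let $\kappa=2/3$ at the soft edge and $\kappa=2$ at the hard edge. The asymptotics of Airy and Bessel zeros give $\omega_k\asymp k^\kappa$ and $\omega_{k+1}-\omega_k\le Ck^{\kappa-1}$. Put
$$d=\lambda-\omega,\qquad[d]_{jk}=\frac{d_j-d_k}{\omega_j-\omega_k},\qquad G(t)=g(1+t).$$
The double sum in $\cE$ is $\sum G([d]_{jk})$. The function $G$ is convex, $G(0)=0$, and $G(t)\ge c\min(t^2,1)$.

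\emph{Step 1: a growth estimate.} Let $N=2^r$ and $D_r=\{N,\dots,2N-1\}$, and let $m_r$ be a median of $d$ on $D_r$. Let $\cE_r$ be the part of the double sum with $j,k\in D_r\cup D_{r+1}$, so that $\cE_r\to0$. For each $j$, at least $N/2$ indices $k\in D_r$ satisfy $|d_j-d_k|\ge|d_j-m_r|$. Therefore
$$\sum_{j\in D_r\cup D_{r+1}}\min\big((d_j-m_r)^2N^{-2\kappa},1\big)\le C\cE_r/N.$$
For large $r$ the right side is below $1$, and so
$$\sum_{j\in D_r\cup D_{r+1}}(d_j-m_r)^2=o(N^{2\kappa-1}).$$
At least $N$ indices $j\in D_{r+1}$ satisfy $|d_j-m_r|\ge|m_{r+1}-m_r|$. Hence $m_{r+1}-m_r=o(N^{\kappa-1})$.

If $\kappa=2/3$, summing over larger scales shows that $m_r$ has a limit $d_\infty$, with $m_r-d_\infty=o(N^{\kappa-1})$. If $\kappa=2$, summing over smaller scales gives the same estimate with $d_\infty=0$. Replace $\lambda$ by $\lambda-d_\infty\one$, which does not change $\cE$. Since $2\kappa>1$, we obtain
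\begin{equation}\label{growth}
\sum_{j\le N}d_j^2=o(N^{2\kappa-1})\qquad(N\to\infty).
\end{equation}

At the soft edge this forces $d_k\to0$. Indeed, $\lambda$ is increasing because its energy is finite. If $d_k\ge\varepsilon$, then $d_j\ge d_k-(\omega_j-\omega_k)\ge\varepsilon/2$ for $k\le j\le k+c\varepsilon k^{1/3}$. This contradicts \eqref{growth} for large $k$. If $d_k\le-\varepsilon$, use the indices $j\le k$ in the same way.

\emph{Step 2: the cut-off.} Let $\chi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$ and be affine in between. Put $\chi_k=\chi(\omega_k/N^\kappa)$. For $j<k$,
$$[\chi d]_{jk}=\chi_k[d]_{jk}+d_j[\chi]_{jk}.$$
Here $[\chi]_{jk}=0$ unless $j\le CN$, and $|[\chi]_{jk}|\le C\max(N,k)^{-\kappa}$. By \eqref{growth},
\begin{equation}\label{error}
\sum_{j<k}\big(d_j[\chi]_{jk}\big)^2\le CN^{1-2\kappa}\sum_{j\le CN}d_j^2\longrightarrow0.
\end{equation}
For fixed $0<\vartheta<1$, convexity gives
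$$G\big(\vartheta[\chi d]_{jk}\big)\le G([d]_{jk})+G\Big(\frac\vartheta{1-\vartheta}\,d_j[\chi]_{jk}\Big).$$
By \eqref{error}, the arguments of the last terms are uniformly small, and the sum of these terms tends to $0$. At the hard edge we also have $G(\vartheta\chi_kd_k/\omega_k)\le G(d_k/\omega_k)$. Thus $\limsup_N\cE(\omega+\vartheta\chi d)\le\cE(\lambda)$. A diagonal sequence with $\vartheta\to1$ completes the proof.
\end{proof}

\begin{lem}\label{spec}
Let $r=\cE(\lambda)+\sum g(w_k)<\infty$. Along a sequence $n\to\infty$ there are matrices $J_n$ whose data converge to $(\lambda-d_\infty\one,w)$, with $\limsup S_n(J_n)\le r$.
\end{lem}

\begin{proof}
By Lemma \ref{cut} and a diagonal argument, we may assume that $\lambda_k=\omega_k$ and $w_k=1$ for $k>m$. Put $\lambda_k^{(n)}=\omega_k^{(n)}+\lambda_k-\omega_k$. Put $w_k^{(n)}=w_k$ for $k\le m$, and give the other weights the common value $1+O(1/n)$ that makes the total equal to $n$. For large $n$ these are the data of a matrix $J_n$.

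In Lemma \ref{finite}, the weights with $k>m$ contribute $O(1/n)$, and $R_n$ has at most $m$ nonzero terms. The terms of the double sum with $j,k>m$ vanish. We claim that
\begin{equation}\label{zeros}
\omega_j^{(n)}\ge cj^{2/3}-1\qquad(j\le n,\ n\text{ large}).
\end{equation}
Then the terms with $k\le m$ and large $j$ are $O(j^{-4/3})$ uniformly in $n$, and $S_n(J_n)\to r$ by dominated convergence.

At the hard edge, the Laguerre equation at $0$ gives $\sum_j1/\omega_j^{(n)}=1/\alpha$, so that $\omega_j^{(n)}\ge\alpha j$. At the soft edge, $u=e^{-x^2/4}He_n$ solves $u''+(n+\frac12-\frac{x^2}4)u=0$. For $x\ge y_j$ the coefficient is at most
$$\tfrac12+\sqrt n(2\sqrt n-x)\le n^{1/3}(1+\omega_j^{(n)}).$$
Sturm's comparison theorem gives $\omega_j^{(n)}-\omega_1^{(n)}\ge\pi(j-1)(1+\omega_j^{(n)})^{-1/2}$. Since $\omega_1^{(n)}>0$ for large $n$, \eqref{zeros} follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
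We use two classical uniqueness theorems. By Marchenko's theorem \cite{Mar}, a semibounded half-line Dirichlet Schr\"odinger operator with locally integrable potential is determined by its spectral measure. So at the soft edge the data determine $V$, even within $L^2+\R$.

By Krein's theorem \cite{KW}, the length $l$ and the mass function $M$ of a string are determined by its Weyl function. At the hard edge put $s=\int_0^xP^{-1}$, $l=s(\infty)<\infty$ and $dM=e^{-x}P\,dx$. Then $\mathcal B_V=-\frac d{dM}\frac d{ds}$ is a string, free at $0$ and tied at $l$, with Weyl function $\sum w_k/(\lambda_k-z)$. The identity
$$\int_0^{s(x)}\sqrt{dM/ds}\;ds=2(1-e^{-x/2})$$
recovers $s(x)$ from the string, hence $P$ and $V$.

Now let $V\in L^2$ have data $(\lambda,w)$. Apply Lemma \ref{finite} to the matrices of Lemma \ref{coeff}(2). All terms are nonnegative, so Fatou's lemma gives
\begin{equation}\label{first}
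\cE(\lambda)+\sum_kg(w_k)\le\tfrac14\|V\|_2^2.
\end{equation}
Conversely, let $(\lambda,w)$ be any pair for which the left side is finite. By Lemma \ref{spec} and Lemma \ref{coeff}(1), there is $\widetilde V\in L^2$ with data $(\lambda-d_\infty\one,w)$ and
\begin{equation}\label{second}
\tfrac14\|\widetilde V\|_2^2\le\cE(\lambda)+\sum_kg(w_k).
\end{equation}
If $I(\lambda,w)<\infty$, then $d_\infty=0$, so every such pair is attained.

If $(\lambda,w)$ are the data of $V$, then uniqueness gives $V=\widetilde V+d_\infty$. Both $V$ and $\widetilde V$ are in $L^2$, so $d_\infty=0$ and $V=\widetilde V$. Now \eqref{first} and \eqref{second} give \eqref{sumrule}.
\end{proof}

\section{Large deviation for \texorpdfstring{$\mu_n$}{the spectral measure} at the edges}
\subsection{The rescaled spectral measure}
We use the model of \cite{KN}, in the notation of \cite{MMW}. Let $s_0=0$, and take independent variables
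\begin{align*}
c_k&\sim\operatorname{Beta}\big(\beta'(p_1-k+1),\beta'(p_2-k+1)\big),&&1\le k\le n,\\
s_k&\sim\operatorname{Beta}\big(\beta'(n-k),\beta'(p_1+p_2-n-k+1)\big),&&1\le k<n.
\end{align*}
Define $\mathcal J_n$ by \eqref{zk}, with $z_{2k-1}=c_k(1-s_{k-1})$ and $z_{2k}=s_k(1-c_k)$. The atoms of its spectral measure $\mu_n=\sum\pi_k\delta_{x_k}$ have the law \eqref{density}. The weights are independent of the atoms and have the Dirichlet law with all parameters $\beta'$.

We consider two conditions:
\begin{align*}
({\bf H}_{\rm soft}):&\qquad p_1\ge n,\quad\sup_np_1/p_2<\infty,\quad\limsup_nn/p_2<1;\\
({\bf H}_{\rm hard}):&\qquad p_1=n+\alpha-1\text{ with }\alpha>0\text{ fixed},\quad p_2\ge n.
\end{align*}
Under $({\bf H}_{\rm soft})$ let $p=p_1+p_2$. For $0\le t\le n$ define $\theta(t),\phi(t)\in[0,\pi/2]$, $E(t)$ and $B(t)$ by
\begin{gather*}
\sin^2\theta(t)=\frac{p_1-t}{p-2t},\qquad\sin^2\phi(t)=\frac{n-t}{p-2t},\\
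E(t)=\sin^2(\theta(t)+\phi(t)),\qquad B(t)=\tfrac14\sin2\theta(t)\sin2\phi(t).
\end{gather*}
Write $E=E(0)$ and $B=B(0)$. Order the $x_k$ decreasingly and put
$$\lambda_k^{(n)}=\frac{E-x_k}{Bh^2},\qquad h^3=\frac{E(1-E)}{pB^2}.$$
Under $({\bf H}_{\rm hard})$, order the $x_k$ increasingly and put $\lambda_k^{(n)}=np_2x_k$. These are the edge scalings used for fixed $\beta$ in \cite{HM}. In both cases let $w_k^{(n)}=n\pi_k$, and extend the two sequences by $0$ for $k>n$.

\begin{thm}\label{ldp}
Let $\beta=\beta_n\to\infty$, and assume $({\bf H}_{\rm soft})$ or $({\bf H}_{\rm hard})$. Then $(\lambda^{(n)},w^{(n)})$ satisfies a large deviation principle in $\R^{\mathbb N}\times\R^{\mathbb N}$, for the product topology, with speed $\beta'$. The rate function is the function $I$ of the corresponding edge. It is good and convex, and it vanishes only at $(\omega,\one)$.
\end{thm}

The following lemma reduces the eigenvalue part to a random walk.

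\begin{lem}\label{walk}
Let $\beta\to\infty$. Let $W_n$ be continuous with $W_n(0)=0$, affine on finitely many consecutive intervals of lengths $\Delta_k\le2$, and constant afterwards. Suppose that its increments $\zeta_k$ over these intervals are independent and centered, that $\sum\Delta_k\to\infty$, and that the following hold.
\begin{enumerate}[(1)]
\item $\log\E e^{\beta'u\zeta_k}\le C\beta'u^2\Delta_k$ for $|u|\le c/\Delta_k$.
\item For every $L$, uniformly over $|u|\le L$ and the intervals meeting $[0,L]$, we have $\Delta_k\to0$ and $\log\E e^{\beta'u\zeta_k}=(1+o(1))\beta'u^2\Delta_k$.
\item There are events $\Omega_n$ with $\beta^{-1}\log\PP(\Omega_n^c)\to-\infty$ such that, for any outcomes chosen in $\Omega_n$ along a subsequence, $W_n\rightsquigarrow V$ implies $\lambda^{(n)}\to\lambda(V)$.
\end{enumerate}
Then $\lambda^{(n)}$ satisfies a large deviation principle with speed $\beta'$ and good rate function $I(\cdot,\one)$.
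\end{lem}

\begin{proof}
Consider a run of intervals of total length at most $l$, each of length at most $\Delta$. By (1) and Doob's inequality, the oscillation of $W_n$ on this run satisfies
\begin{equation}\label{doob}
\PP(\operatorname{osc}W_n>r)\le2\exp\big\{-c\beta'\min(r^2/l,\,r/\Delta)\big\}.
\end{equation}
On short runs this gives exponential tightness in $C[0,\infty)$, with the locally uniform topology. By (2) and the G\"artner--Ellis theorem, the values of $W_n$ at fixed times $\tau_1<\dots<\tau_m$ satisfy a large deviation principle with rate $\sum_i(W(\tau_i)-W(\tau_{i-1}))^2/(4(\tau_i-\tau_{i-1}))$, where $\tau_0=0$. As in Mogulskii's theorem \cite[Section 5.1]{DZ}, $W_n$ therefore satisfies the principle in $C[0,\infty)$ with good rate function $\frac14\int W'^2$.

For integers $0\le i<j$ and $K\ge1$, \eqref{doob} bounds the probability that the oscillation on $[i,j]$ exceeds $Kj^{1/4}(j-i)^{1/2}$ by $2e^{-c\beta'Kj^{1/4}}$. Summing, we obtain for large $K$
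\begin{equation}\label{normtail}
\PP(\|W_n\|_\circ>K)\le Ce^{-c\beta'K}.
\end{equation}

Fix $K$, $V\in L^2$ and an open set $O\ni\lambda(V)$. There is an open neighborhood $U$ of $\int_0^\cdot V$ such that, for all large $n$,
\begin{equation}\label{inclusion}
\Omega_n\cap\{\|W_n\|_\circ\le K,\ W_n\in U\}\subset\{\lambda^{(n)}\in O\}.
\end{equation}
Otherwise we could select outcomes contradicting (3). By Theorem \ref{main},
$$\inf\{\tfrac14\|V\|_2^2:\lambda(V)=\lambda\}=I(\lambda,\one).$$
So \eqref{normtail} and \eqref{inclusion}, with $K$ large, give the lower bound.

For the upper bound, let $F$ be closed and $0\le r<\inf_FI(\cdot,\one)$. Every $V$ with $\frac14\|V\|_2^2\le r$ has $\lambda(V)\notin F$. The primitives of these $V$ form a compact set. Cover it by finitely many neighborhoods as in \eqref{inclusion}, with $O=F^c$, and let $U$ be their union. For large $n$,
$$\PP(\lambda^{(n)}\in F)\le\PP(W_n\notin U)+\PP(\|W_n\|_\circ>K)+\PP(\Omega_n^c).$$
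If $K$ was chosen large, this is at most $e^{-\beta'(r-o(1))}$.

Finally, take any sequence in $\{I\le r\}$. By Lemma \ref{spec}, its $m$-th term is within distance $1/m$, in a metric for the product topology, of the data of a matrix of size $n\ge m$ with $S_n\le r+1/m$. By Lemma \ref{coeff}(1) and Theorem \ref{main}, a subsequence converges in $\{I\le r\}$. Hence $I$ is good, and so is $I(\cdot,\one)$.
\end{proof}

\subsection{Proof of Theorem \ref{ldp}}
We can write $n\pi_k=\Gamma_k/(n^{-1}\sum_{i\le n}\Gamma_i)$ with independent $\operatorname{Gamma}(\beta')$ variables $\Gamma_i$. Each $\Gamma_k/\beta'$ satisfies a large deviation principle with speed $\beta'$ and rate $g$. The variable $(n\beta')^{-1}\sum\Gamma_i$ leaves a fixed neighborhood of $1$ with probability at most $2e^{-cn\beta'}$. By the Dawson--G\"artner theorem, $w^{(n)}$ satisfies the principle with good rate function $\sum g(w_k)$.

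The weights are independent of the atoms, and convexity and the zero set of $I$ are read from \eqref{energy}. It remains to verify the hypotheses of Lemma \ref{walk} at each edge.

\medskip
{\bf The hard edge.} Put $\Lambda_n=np_2$ and
$$\Delta_k=\frac1{n-k+1}+\frac1{p_2-k+1}.$$
Let $\xi_k$ and $\eta_k$ be $\log\frac{c_k}{1-c_k}$ and $\log\frac{s_k}{1-s_k}$ minus their means, with $\eta_0=\eta_n=0$. Let $W_n$ have the increment $\zeta_k=\xi_k-\eta_k$ on $I_k$ for $k<n$.

The variable $\zeta_k$ is a signed sum of centered logarithms of four independent gamma variables. Their parameters are $\beta'$ times
$$n-k+\alpha,\qquad p_2-k+1,\qquad n-k,\qquad p_2-k+\alpha.$$
For a gamma variable with parameter $A\ge1$, the logarithm has mean $\log A+O(1/A)$. For $|v|\le A/2$, its centered log-Laplace transform at $v$ is $\frac12v^2(\log\Gamma)''(A+v^*)$ for some $|v^*|\le|v|$. Since $(\log\Gamma)''(x)=x^{-1}+O(x^{-2})$, hypotheses (1) and (2) follow.

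The same computation bounds $\PP(|\xi_k|+|\eta_k|>r)$ by $4\exp\{-c\beta\min(r^2,r)/\Delta_k\}$. Define
$$\Omega_n=\big\{|\xi_k|+|\eta_k|\le(1+t_k)/\sqrt{\log n}\ \text{ for all }k\big\}.$$
Treating $k\le n-\sqrt n$ and $k>n-\sqrt n$ separately gives $\PP(\Omega_n^c)\le Ce^{-c\beta\sqrt{\log n}}$.

For (3), note that
$$\frac1{z_{2k-1}}\prod_{i=j}^{k-1}\frac{z_{2i}}{z_{2i-1}}=\frac1{c_k(1-s_{j-1})}\prod_{i=j}^{k-1}\frac{s_i}{1-s_i}\,\frac{1-c_i}{c_i}.$$
The functions $\log x$ and $\log(1-x)$ are $1$-Lipschitz in the variable $\log\frac x{1-x}$. With the above means, this gives
\begin{align*}
\log\Big(\frac{c_i}{1-c_i}\,\frac{1-s_i}{s_i}\Big)&=\zeta_i+\alpha\Delta_i-\frac1{p_2-i+1}+O(\Delta_i^2+\Delta_i/\beta),\\
\log(c_k\Delta_k)&=-\log(p_2-k+1)+O(\Delta_k+|\xi_k|),\\
\log((1-s_{j-1})\Delta_j)&=-\log(n-j+1)+O(\Delta_j+|\eta_{j-1}|+1_{\{j=1\}}).
\end{align*}
Moreover,
\begin{gather*}
\sum_{i=j}^{k-1}\frac1{p_2-i+1}=\log\frac{p_2-j+1}{p_2-k+1}+O(\Delta_k),\\
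\log\frac{(n-j+1)(p_2-j+1)}{np_2}=-t_{j-1}+O(\Delta_j).
\end{gather*}
Hence \eqref{kernel} holds with
$$\varepsilon_{jk}=O\big(\Delta_k+t_k/\beta+|\xi_k|+|\eta_{j-1}|+1_{\{j=1\}}\big).$$
On $\Omega_n$, \eqref{grid} and Lemma \ref{hard} give (3).

\medskip
{\bf The soft edge.} \emph{Step 1: the deterministic profile.} By $({\bf H}_{\rm soft})$, uniformly for $0\le t\le n$, we have $p-2t\asymp p$, $\phi\le\theta$ and
$$\cos(\theta+\phi)\cos(\theta-\phi)=\frac{p_2-n}{p-2t}\ge c.$$
So the cosines of $\theta$, $\phi$ and $\theta+\phi$ are bounded below, and
$$E(t)\asymp\frac{p_1-t}p,\qquad1-E(t)\asymp1,\qquad B(t)\asymp\frac{\sqrt{(p_1-t)(n-t)}}p.$$
In particular $h^3\asymp1/n$, $\sqrt{p_1}/p\asymp Bh^{3/2}$ and $1/p=O(Bh^3)$. From $\theta'=-\cot2\theta/(p-2t)$ and the same formula for $\phi$, we get
$$-E'(t)=\frac{E(t)(1-E(t))}{(p-2t)B(t)}\asymp\frac1p\sqrt{\frac{p_1-t}{n-t}}.$$
This is at least $cBh^3$ for $t<n$, and it is $(1+o(1))Bh^3$ for $t=o(n)$. Therefore
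\begin{equation}\label{profile}
\frac{E-E(k)}{Bh^2}\ge ckh\quad(k\le n),\qquad\frac{E-E(k)}{Bh^2}=kh+o(1)\quad(kh\le L).
\end{equation}

\emph{Step 2: the random angles.} Write $c_k=\sin^2\theta_k$ and $s_k=\sin^2\phi_k$, with angles in $[0,\pi/2]$, and put
$$\xi_k=2\sqrt{\beta'p}\,(\theta_k-\E\theta_k),\qquad\eta_k=2\sqrt{\beta'p}\,(\phi_k-\E\phi_k).$$
The angle of a $\operatorname{Beta}(a,b)$ variable has density $e^{-U}$ with
$$U''(y)=\frac{2a-1}{\sin^2y}+\frac{2b-1}{\cos^2y}.$$
Here $a,b\ge1$ for large $n$, and $a+b\asymp\beta p$. So the negative log-densities of $\xi_k$ and $\eta_k$ have second derivative at least $c$. By the Brascamp--Lieb inequality \cite{BL}, their variances under all exponential tilts are bounded. Hence $\log\E e^{v\xi_k}\le Cv^2$ for all $v$, and likewise for $\eta_k$.

In particular $\sin^2\E\theta_k=\E c_k+O(1/p)=\sin^2\theta(k)+O(1/p)$, and similarly for $\phi_k$. For $|i-k|\le2$ it follows that
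\begin{equation}\label{means}
|\E\theta_i-\theta(k)|+|\E\phi_i-\phi(k)|\le
\begin{cases}C(pn)^{-1/2},&k\le\ell=\lfloor n/2\rfloor,\\Cp^{-1/2},&k\le n.\end{cases}
\end{equation}

Now let $kh\le L$. The second derivative of the negative log-density of $\xi_k$ is then $1+o(1)$, uniformly on $|\xi|\le\sqrt\beta\,n^{1/4}$. A tilt by $e^{v\xi_k}$ with $|v|\le\sqrt\beta$ has its mode at a point $O(\sqrt\beta)$. Recentered there and divided by its maximum, the tilted density tends to $e^{-y^2/2}$ and is dominated by $e^{-cy^2}$. Its variance therefore tends to $1$. Integrating twice in $v$ gives
\begin{equation}\label{mgf}
\log\E e^{v\xi_k}=(1+o(1))v^2/2\qquad(kh\le L,\ |v|\le\sqrt\beta),
\end{equation}
and the same holds for $\eta_k$.

For $k\le\ell$, let $W_n$ have on $[kh-h,kh]$ the increment
\begin{align*}
\zeta_k&=-\frac{\sin(2\theta(k)+2\phi(k))}{2Bh\sqrt{\beta'p}}\,(\xi_k+\eta_k)\\
&=-\Big(\frac h{\beta'}\,\frac{E(k)(1-E(k))}{E(1-E)}\Big)^{1/2}(\xi_k+\eta_k).
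\end{align*}
Hypotheses (1) and (2) follow from the sub-Gaussian bound and \eqref{mgf}. Let $\Omega_n$ be the event that all $|\xi_k|$ and $|\eta_k|$ are at most $\sqrt\beta\,h^{-1/4}$. Then $\PP(\Omega_n^c)\le4n\exp(-c\beta h^{-1/2})$, which is small enough.

\emph{Step 3: the matrix.} We work on $\Omega_n$. Put $\tau=\cos^2\phi(0)$ and $D=\operatorname{diag}(\sqrt\tau,1,\dots,1)$. The $\lambda_k^{(n)}$ are the eigenvalues of
$$Q_n(u)=\frac{\langle Du,(E-\mathcal J_n)Du\rangle}{Bh}\quad\text{relative to}\quad M_n(u)=h|Du|^2.$$
Adopt the conventions $\phi_0=\phi(0)$ and $\phi_n=0$. Then $Q_n$ has the form in Lemma \ref{soft}, with
\begin{gather*}
B\rho_k=\sin\theta_k\cos\theta_k\sin\phi_k\cos\phi_{k-1}\quad(k\ge1),\\
q_1=0,\qquad\rho_0=\tau(E-c_1)/B-\rho_1,\qquad q_k=\frac{E-F_k}{Bh^2}\quad(k\ge2),\\
F_k=\sin^2\phi_{k-1}\cos^2\theta_{k-1}+\sin^2\theta_k\cos^2\phi_{k-1}+B\rho_k+B\rho_{k-1}.
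\end{gather*}

The quantities $B\rho_k$, $F_k$ and $c_1$ are fixed even trigonometric polynomials in angles of size $O(\sqrt{p_1/p})$. So their gradients are $O(\sqrt{p_1/p})$, and their second derivatives are bounded. When all the $\theta$-arguments equal $\theta$ and all the $\phi$-arguments equal $\phi$, the polynomial $F_k$ equals $\sin^2(\theta+\phi)$. By \eqref{means}, each angle is within $Ch^{-1/4}p^{-1/2}$ of $\theta(k)$ or $\phi(k)$. Hence
\begin{equation}\label{rough}
\rho_k=B(k)/B+O(h^{5/4}),\qquad F_k=E(k)+O(Bh^{5/4}),
\end{equation}
and $c_1=\sin^2\theta(0)+O(Bh^{5/4})$. Evaluate $\theta$ and $\phi$ at $0$ and use $E-\sin^2\theta=\sin\phi\sin(2\theta+\phi)$. This gives
$$\rho_0=\frac{2\cos\phi\,\sin(2\theta+\phi)}{\sin2\theta}-1+o(1)=\frac{\sin(2\theta+2\phi)}{\sin2\theta}+o(1)\ge c.$$
The assumptions of Lemma \ref{soft} on $\tau$ and $\rho_k$ now hold. By \eqref{profile} and \eqref{rough}, we also have $q_k\ge ckh$ for $k>\ell$.

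For $2\le k\le\ell$, expand $F_k$ to first order around $(\theta(k),\phi(k))$. The offsets \eqref{means} contribute $O(Bh^3)$, and the second-order remainder is $O(h^{-1/2}/p)=O(Bh^{5/2})$. Within the same error, the derivative multiplying $\xi_i$ or $\eta_i$ may be evaluated at $(\theta(i),\phi(i))$. Thus
$$q_k=\frac{E-E(k)}{Bh^2}+O(h^{1/2})+Y_k,$$
where $Y_k$ is linear in the $\xi_i,\eta_i$ with $k-2\le i\le k$, and each of its terms is $O(h^{-3/4})$.

When we sum over $k$, the derivatives multiplying a given $\theta_i-\E\theta_i$, or a given $\phi_i-\E\phi_i$, add up to $\sin(2\theta(i)+2\phi(i))$. The exceptions are boundedly many terms at the two ends of the sum. Therefore, uniformly in $m\le\ell$,
$$h\sum_{k=2}^mY_k=W_n(mh)+O(h^{1/4}).$$
A uniformly vanishing error does not affect the relation $W_n\rightsquigarrow V$. So \eqref{profile} and Lemma \ref{soft} give hypothesis (3). This completes the proof of Theorem \ref{ldp}. \qed

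\end{document}
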